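\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Var}{\mathrm{Var}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dlog}{dlog}

\title{Contextual Dueling Bandits with a Single Estimate:\\ Confidence Widths of Order $d^{1/4}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study contextual dueling bandits under linear stochastic transitivity, with $n$ arms, horizon $T$, and $d$-dimensional contexts fixed in advance. The practical algorithms for this problem fit one maximum-likelihood estimate to all the data and widen its confidence intervals by $\sqrt d$ to cover adaptive sampling. Their regret is $\tilde O(d\sqrt T)$. We show that randomized exploration can replace $\sqrt d$ by $d^{1/4}$. Our polynomial-time algorithm acts on one estimate, keeps its own intervals valid at this smaller width, and has regret $\tilde O(d^{3/4}\sqrt T)$ after a warm-up. The rate is optimal, up to logarithms, among all learners that stop dueling once the estimate is confident enough. This class contains the usual optimistic, Thompson sampling and perturbed-leader rules, so none of them attains the minimax rate $\sqrt{dT}$. We also show that a hard confidence threshold, as used by \textsc{CoLSTIM}, incurs regret $\Omega(d\sqrt T)$ at every width.
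\end{abstract}

\section{Introduction}

In a contextual dueling bandit, a learner repeatedly sees $n$ arms described by feature vectors, selects two of them, and observes which one wins a noisy comparison. Its goal is to select arms of high latent utility. Bengs, Saha and H\"ullermeier \cite{BSH} model the comparisons by linear stochastic transitivity (LST) and give two algorithms.

The first, \textsc{CoLSTIM}, fits one estimate to all observations and imitates the feedback process by perturbing the estimated utilities. Its regret is $\tilde O(d\sqrt T)$. The second, \textsc{Sup-CoLSTIM}, follows Auer \cite{Auer} in splitting the observations into stages, each with its own estimate. It attains the minimax rate $\tilde O(\sqrt{dT})$, but is left out of their experiments because such methods perform poorly.

One would like the first kind of algorithm with the second rate. Corollary 3.3 of \cite{BSH} obtains this under the hypothesis $\sum_t\lambda_{\min}^{-1/2}(M_t)\le c\sqrt T$ on the Gram matrices. However, $\tr M_t\le4t$, so the hypothesis forces $c=\Omega(\sqrt d)$ once the horizon is twice the warm-up. Moreover, the bounds of \cite{BSH} remain true when the perturbations are made arbitrarily small. Two questions are thus left open. How small can the regret be with a single estimate? And does randomization help?

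The obstacle is bias. When an estimate decides which data are collected, its error in a fixed direction can reach $\sqrt d$ standard errors. We show that the exploration rule controls how much of this bias actually occurs.

\subsection*{Our Contributions}
\textbf{(1). Valid confidence widths of order $d^{1/4}$:} We construct a randomized rule, \textsc{Soft-CoLSTIM}, with a width parameter $\kappa$. If $\kappa\ge\tilde\Theta(d^{1/4})$, its estimate errs by only $\tilde O(1+\sqrt d/\kappa)$ standard errors on every comparison. This gives regret $\tilde O(d^{3/4}\sqrt T)$. To our knowledge, no bound below $d\sqrt T$ was known for a rule acting on one pooled estimate with $n\ge d$ arms and arbitrary contexts.

\textbf{(2). A matching lower bound:} Every learner with a stopping boundary in the plane of estimated gap and standard error has regret $\tilde\Omega(d^{3/4}\sqrt T)$. The shape of the boundary is arbitrary, and so is the learner's behavior near it.

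\textbf{(3). A polynomial benefit of randomization:} \textsc{CoLSTIM} has regret $\Omega(d\sqrt T)$ on two-armed instances, for every confidence width and perturbation distribution.

\paragraph{Outline.} Section \ref{sec:lst} recalls the model. Section \ref{sec:main} states the lower bounds, the algorithm and its guarantees. Sections \ref{sec:related} and \ref{sec:concl} discuss related work and open questions. The proofs are in the appendices.

\paragraph{Notation.} We write $\|x\|_M=\sqrt{x^\top Mx}$, use $\preceq$ for the Loewner order, and denote the standard basis by $e_1,\dots,e_d$. Put $\Lambda=\log(ndT)$. A tilde on $O$, $\Omega$ or $\Theta$ hides powers of $\Lambda$. Positive constants $c,C$, with or without subscripts, depend only on the comparison function. Those without subscripts may change between occurrences.

\section{Linear Stochastic Transitivity}\label{sec:lst}

In an LST model, alternative $i$ beats alternative $j$ with probability $F(u_i-u_j)$. Here $u_i$ is a latent utility and $F$ is a known distribution function with $F(x)+F(-x)=1$.

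\paragraph{Perturbed Utilities.} Such models arise when independent noise is added to the utilities and the largest value wins. For Gumbel noise of scale $1/\beta$, alternative $k$ wins among $n$ with probability $e^{\beta u_k}/\sum_le^{\beta u_l}$. Our algorithm imitates this choice process at several scales.

\paragraph{Regularity.} As in \cite{BSH}, we assume that $F'$ is Lipschitz and lies in an interval $[\mu,\bar\mu]\subset(0,\infty)$ on $[-4,4]$. This covers the Bradley--Terry--Luce, Thurstone--Mosteller and exponential noise models. For estimation we continue $F$ along its tangents outside $[-4,4]$, so that both properties hold on $\R$. This has no effect on parameters of norm at most $2$.

\section{Contextual Dueling Bandits}\label{sec:main}

\subsection{Problem Setting}

An instance consists of a parameter $\theta^*$ and contexts $x_{t,i}$ for $t\le T$ and $i\le n$, all in the unit ball of $\R^d$. The contexts are fixed before play and may depend on $\theta^*$. The differences $x_{t,i}-x_{t,j}$ are called \emph{contrasts}.

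In round $t$ the learner sees the current contexts and selects $(i_t,j_t)$. With $z_t=x_{t,i_t}-x_{t,j_t}$, it observes $Y_t\sim\mathrm{Ber}(F(\ip{z_t}{\theta^*}))$. It may select one arm twice, which yields no information. We reserve the word \emph{duel} for a pair of different arms. The average regret is
\[
R_T=\sum_{t\le T}r_t,\qquad r_t=\max_i\ip{x_{t,i}}{\theta^*}-\tfrac12\ip{x_{t,i_t}+x_{t,j_t}}{\theta^*}.
\]
Let $M_t=\sum_{s<t}z_sz_s^\top$. The \emph{pooled estimate} $\hat\theta_t$ solves the likelihood equation used in \cite{BSH}, which is a quasi-likelihood equation when $F$ is not logistic:
\begin{equation}\label{eq:mle}
\sum_{s<t}\bigl(Y_s-F(\ip{z_s}{\hat\theta_t})\bigr)z_s=0.
\end{equation}
Like \cite{BSH,LLZ}, we begin with an exploration phase that makes this estimate well behaved.

\begin{itemize}
\item[\textbf{(W)}] The first $\tau$ duels are chosen without looking at their outcomes, and $M_{\tau+1}\succeq\lambda I$ for an integer $\lambda\ge C_0d^2\Lambda^2$, where $C_0$ is sufficiently large. We condition on the choice of these duels.
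\end{itemize}
Nothing further is assumed about later contexts. Since $F'\ge\mu$, equation \eqref{eq:mle} has a unique solution for $t>\tau$.

Our lower bounds use \emph{two-armed instances}. Each round offers the arms $z/2$ and $-z/2$ for some contrast $z$, and the warm-up duels each contrast $e_k$ exactly $\lambda$ times. In a later round, write
\[
\hat g=|\ip z{\hat\theta_t}|,\qquad \sigma=\|z\|_{M_t^{-1}}
\]
for the estimated gap and its standard error. To \emph{exploit} is to select the estimated better arm twice.

A learner has a \emph{hard threshold} $\kappa$ if it duels when $\hat g<\kappa\sigma$ and exploits when $\hat g>\kappa\sigma$. \textsc{CoLSTIM} is such a learner, with $\kappa$ its confidence width constant. Indeed, its perturbations are truncated at a level of at most $\kappa$, both in the theory and in the experiments of \cite{BSH}. They can therefore change the first arm only if $\hat g\le\kappa\sigma$, and for $\hat g<\kappa\sigma$ its second arm differs from the first in any case. MaxInP \cite{Saha} also has a hard threshold.

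\begin{theorem}\label{thm:hard}
Let $d\ge C$ and $T\ge Cd^2\lambda$. For every $\kappa>0$, a learner with hard threshold $\kappa$ has expected regret at least $cd\sqrt T$ after the warm-up on some two-armed instance.
\end{theorem}

The next definition allows randomization, memory, and a boundary of any shape.

\begin{definition}
A learner has a \emph{stopping boundary with slack} $L\ge1$ if for every $\Delta>0$ there is an $\varepsilon>0$ such that, on two-armed instances and after any history that includes the warm-up:
\begin{itemize}
\item[(E)] if $\hat g\le\Delta/L$ and $\sigma\ge L\varepsilon$, it duels with probability at least $1/L$;
\item[(X)] if $\hat g\ge\Delta$ and $\sigma\le\varepsilon$, it exploits with probability at least $1-1/T$.
\end{itemize}
\end{definition}

A hard threshold has slack $2$, with $\varepsilon=\Delta/(2\kappa)$. Thompson sampling, with each arm chosen by an independent draw from $N(\hat\theta_t,\kappa^2M_t^{-1})$, has slack $O(\sqrt\Lambda)$ for every $\kappa$.

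\begin{theorem}\label{thm:lower}
Let $d\ge CL^8$ and $T\ge Cd^2\lambda$. A learner that has a stopping boundary with slack $L$ has expected regret at least
\[
c\,L^{-3/2}\,d^{3/4}\sqrt T
\]
after the warm-up on some two-armed instance.
\end{theorem}

\subsection{Soft CoLST Imitator}

The algorithm favors pairs that are both uncertain and likely to be chosen by an imitated decision maker. Arms with identical contexts are merged. If only one arm remains, it is selected twice. Fix
\[
P=C_1\Lambda^2,\qquad\gamma=c_1(P\Lambda)^{-2},\qquad\iota=(nT)^{-4},
\]
with $C_1$ sufficiently large and $c_1$ sufficiently small.

The rule takes utilities $u\in\R^n$ and a squared standard error $w_a>0$ for each pair $a=\{i,j\}$, $i<j$. Define
\begin{equation}\label{eq:rule}
p^a_k=\frac{\exp(Pu_k/(\kappa\sqrt{w_a}))}{\sum_l\exp(Pu_l/(\kappa\sqrt{w_a}))},\qquad
\psi_a=w_a(p_i^ap_j^a)^{1/P},\qquad
\Phi=\Bigl(T^{-P}+\sum_a\psi_a^P\Bigr)^{1/P}.
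\end{equation}
Thus $p^a$ is the Gumbel choice distribution at the uncertainty scale of $a$, and $\Phi$ is a soft maximum of the uncertainty over plausible pairs. There are two kinds of \emph{moves}.
\begin{itemize}
\item The \emph{main move} $a=\{i,j\}$ duels $i$ with $j$. Its weight is $\varrho_a=\frac18\,\partial\Phi/\partial w_a$.
\item The \emph{side move} $(a,k)$, for $k\ne i$, duels $i$ with $k$. Its weight is $\varrho_{a,k}=\gamma\varrho_ap_k^a$.
\end{itemize}
Move $m$ has probability $q_m(u,w)=\varrho_m+\iota$. Side moves ensure that the comparisons on which the rule depends are themselves sampled.

The weights have a closed form. Let $\Ent_a$ be the entropy of $p^a$, and put
\[
f_a=-\tfrac1P\log(p_i^ap_j^a),\qquad h_a=1+\tfrac12f_a-\tfrac1P\Ent_a\ge\tfrac12,\qquad\nu_a=(\psi_a/\Phi)^P.
\]
Since $\partial\log p_k^a/\partial\log w_a=-\frac12(\log p_k^a+\Ent_a)$, we have $\partial\log\psi_a/\partial\log w_a=h_a$, and hence
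\begin{equation}\label{eq:closed}
\varrho_a=\frac{\Phi\nu_ah_a}{8w_a}=\tfrac18\,h_ae^{-f_a}\nu_a^{1-1/P}.
\end{equation}
Here $h_ae^{-f_a}\le e^{-f_a/2}\le1$ and $\sum_a\nu_a^{1-1/P}\le n^{2/P}\le2$. There are at most $n^3$ moves, so their probabilities sum to less than one.

\begin{center}
\fbox{\parbox{0.92\linewidth}{
\textbf{Algorithm} \textsc{Soft-CoLSTIM}$(\kappa)$. After the warm-up, in each round $t$:
\begin{enumerate}
\item Compute $\hat\theta_t$ from \eqref{eq:mle}. Set $\hat u_{t,i}=\ip{x_{t,i}}{\hat\theta_t}$ and $w_{t,\{i,j\}}=\|x_{t,i}-x_{t,j}\|^2_{M_t^{-1}}$.
\item Play move $m$ with probability $q_{t,m}=q_m(\hat u_t,w_t)$.
\item With the remaining probability, select a maximizer of $\hat u_{t,i}$ twice.
\end{enumerate}}}
\end{center}

\subsubsection{Near-optimality}

\begin{theorem}\label{thm:conf}
Assume \textup{(W)} and let $\kappa\ge C_2\Lambda^{17}d^{1/4}$, with $C_2$ sufficiently large. With probability at least $1-1/T$, \textsc{Soft-CoLSTIM} satisfies
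\[
|\ip z{\hat\theta_t-\theta^*}|\le C\Lambda^{14}\Bigl(1+\frac{\sqrt d}\kappa\Bigr)\|z\|_{M_t^{-1}}
\]
for all $\tau<t\le T+1$ and all contrasts $z$ of all rounds.
\end{theorem}

\begin{corollary}\label{cor:regret}
Under the same assumptions, $\E\sum_{t>\tau}r_t^2\le C\Lambda^3\kappa^2d$. In particular, for $\kappa=C_2\Lambda^{17}d^{1/4}$,
\[
\E R_T\le2\tau+\tilde O(d^{3/4}\sqrt T).
\]
If every suboptimal arm has gap at least $\Delta$, then also $\E R_T\le2\tau+\tilde O(d^{3/2}/\Delta)$.
\end{corollary}

On two arms, $f_a=\hat g/(\kappa\sigma)+O(1/P)$. By \eqref{eq:closed}, the algorithm then has a stopping boundary with slack $O(\sqrt\Lambda)$ for every $\kappa$: take $\varepsilon=\max\{\Delta/(C\kappa\Lambda),1/(2\sqrt T)\}$. So $d^{3/4}\sqrt T$ is the optimal rate in this class, up to logarithms. Theorem \ref{thm:lower} also shows that the regret bound $\tilde O(\kappa\sqrt{dT})$ fails when $\kappa$ is polynomially smaller than $d^{1/4}$.

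The proof of Theorem \ref{thm:conf} compares the algorithm with a \emph{shadow} that runs the same rule on the true utilities. Whenever their standard errors disagree noticeably, we correct the shadow by a rank-one step. The main moves are the gradient of a nearly convex function, so disagreements are damped, and $\tilde O(1+d/\kappa^2)$ corrections suffice. That many bits therefore describe the adaptive design accurately enough to analyze the estimate. A union bound over the descriptions costs $\sqrt d/\kappa$ in place of $\sqrt d$.

\subsubsection{Computational Aspects}

Given $\hat\theta_t$, a round takes $O(nd^2+n^2d+n^3)$ operations. The shadow and its corrections occur only in the analysis. We have not optimized the logarithmic factors, and the stated tuning is not meant for practical use.

\section{Related Work}\label{sec:related}

The closest work is \cite{BSH}, together with that of Saha \cite{Saha}, who treats the logistic model and proves the $\Omega(\sqrt{dT})$ lower bound. Both give a single-estimate algorithm at $\tilde O(d\sqrt T)$ and a stage-wise algorithm at $\tilde O(\sqrt{dT})$. The same gap is familiar from numerical rewards \cite{APS,Auer,Chu,LLZ}. Inverse-gap weighting \cite{FR,SK} gives bounds of order $\sqrt{ndT}$. It keeps exploring arms that look clearly inferior, so Theorem \ref{thm:lower} does not apply to it. Its bound is better than ours for $n\ll\sqrt d$ and worse for $n\gg\sqrt d$.

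For arbitrary adaptive designs, the factor $\sqrt d$ in confidence widths is necessary \cite{Khamaru,Lattimore}. Hamidi and Bayati \cite{HB} defeat uninflated Thompson sampling by adding up biases from many independent blocks. Both of our lower bounds use that idea, and the shared coordinate in the proof of Theorem \ref{thm:hard} resembles the designs in \cite{Khamaru,Lattimore}. Xu \cite{Xu} proves suboptimality for one calibration of LinUCB. Comparing an adaptive design with a deterministic one goes back to Lai and Wei \cite{LW}. Praharaj and Khamaru \cite{PK} use it for asymptotic inference with i.i.d.\ contexts. Our argument does not require the design to be close to any single deterministic matrix.

Jin \cite{Jin} shows that $d^{3/4}\sqrt T$ is, up to logarithms, the minimax rate for linear rewards with polynomially many ($n\ge d$) \emph{adaptively} chosen arms. His algorithm runs a master over exponentially many repaired estimates, and his lower bound relies on the adaptivity of the contexts. Our counting of corrections is adapted from his repair sequences. We apply it to the Gram matrix, with a log-determinant potential as in online metric learning \cite{Davis}.

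\section{Conclusion and Future Work}\label{sec:concl}

Three ways of using the data have three different worst-case rates. A hard threshold on the pooled estimate gives $d\sqrt T$, the best randomized stopping boundary gives $d^{3/4}\sqrt T$, and data splitting gives $\sqrt{dT}$. It remains open whether a rule that acts on one estimate but has no stopping boundary can beat $d^{3/4}\sqrt T$ for large $n$. It would also be useful to shorten the warm-up, which takes at least order $d^3$ rounds, and to make the selection step linear in $n$.

\appendix

\section{Lower Bounds: Proofs of Theorems \ref{thm:hard} and \ref{thm:lower}}

In both appendices, $\xi_s=Y_s-F(\ip{z_s}{\theta^*})$ and $S_t=\sum_{s<t}\xi_sz_s$. In this appendix we drop the time index and rescale:
\[
x=\sqrt\lambda\,\theta^*,\qquad a=\sqrt\lambda(\hat\theta-\theta^*),\qquad\hat S=S/\sqrt\lambda.
\]
By the mean value theorem, \eqref{eq:mle} becomes
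\begin{equation}\label{eq:secant}
Ka=\hat S,\qquad K=\lambda^{-1}\sum_s\mu_sz_sz_s^\top,
\end{equation}
where $\mu_s\in[\mu,\bar\mu]$ is a value of $F'$ between $\ip{z_s}{\theta^*}$ and $\ip{z_s}{\hat\theta}$.

Let $\ell=\lfloor T/(4d)\rfloor$. A \emph{block at scale} $\sigma_0\le\lambda^{-1/2}$ shows the contrast $\sigma_0\sqrt\lambda\,e_k$ for $\ell$ rounds. We run such blocks for $k=1,\dots,d-1$ in turn, which takes between $T/16$ and $T/4$ rounds. The Gram matrix stays diagonal. Block $k$ has gap $\sigma_0|x_k|$, and after $N$ duels its standard error is $\sigma_0(1+\sigma_0^2N)^{-1/2}$. By \eqref{eq:secant}, $|a_k|\le|\hat S_k|/\mu$. Kolmogorov's inequality thus gives, for any learner,
\begin{equation}\label{eq:kolm}
\Prob\bigl(|a_k|\le C\text{ for as long as }\sigma_0^2N\le1\bigr)\ge\tfrac34.
\end{equation}

\subsection{Proof of Theorem \ref{thm:hard}}

We fix a small constant $\alpha$, then a large constant $\kappa_0$ and a small constant $c'$. The dimension is large in terms of all three.

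\paragraph{Case 1: $\kappa\ge c'\sqrt d$.} Use blocks at scale $\sigma_0=\ell^{-1/2}$ with all $x_k=c'\sqrt d/2$. On the event in \eqref{eq:kolm}, we have $\hat g\le\sigma_0(x_k+C)<\kappa\sigma_0/\sqrt2$ throughout block $k$, so every round of the block is a duel. The expected regret is at least $cT\sigma_0\sqrt d\ge cd\sqrt T$.

In the other two cases we find a contrast with gap at least $1/\sqrt\lambda$ on which the learner exploits the wrong arm with constant probability. Exploitation changes neither $\hat\theta$ nor $M$. Repeating this contrast for the remaining rounds, of which there are at least $T/2$, therefore costs $cT/\sqrt\lambda\ge cd\sqrt T$.

\paragraph{Case 2: $\kappa\le\kappa_0$.} Take $x=e_1$ and the contrast $e_1$. By \eqref{eq:secant} and the Berry--Esseen theorem, $1+a_1<-\kappa_0$ after the warm-up with constant probability.

\paragraph{Case 3: $\kappa_0<\kappa<c'\sqrt d$.} Let $m=d-2$ and write $\circ$ for coordinate $d-1$. Set $x_k=0$ for $k\le m$, $x_\circ=\kappa\sqrt m$ and $x_d=x_\circ+1$. Then $\|\theta^*\|\le1$ by (W). For each $k\le m$ in turn, and for $j=0,\dots,\lceil\alpha\lambda\rceil-1$, show the two contrasts
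\[
\frac{\rho_j}{\sqrt m}e_\circ+e_k\quad\text{and}\quad\frac{\rho_j}{\sqrt m}e_\circ-e_k,\qquad\text{where }\rho_j=(1+j/\lambda)^{-1/2}.
\]
At all times the diagonal entries of $K$ lie in $[\mu,2\bar\mu]$. Its only nonzero off-diagonal entries are $K_{k\circ}=K_{\circ k}$, with $|K_{k\circ}|\le C\alpha/\sqrt m$. So \eqref{eq:secant} gives
\begin{equation}\label{eq:arrow}
K_{kk}a_k+K_{k\circ}a_\circ=\hat S_k,\qquad K_{\circ\circ}a_\circ+\sum_{k\le m}K_{k\circ}a_k=\hat S_\circ.
\end{equation}

Let $G_k$ be the value of $\hat S_k$ after the warm-up. Let $D_k$ be the largest later value of $|\hat S_k-G_k|$, and put $\Gamma_k=|G_k|+D_k$. Doob's inequality gives $\E D_k^2\le C\alpha$. Call $k$ \emph{good} if
\[
\alpha^{1/4}\le|G_k|\le\alpha^{-1/4}\qquad\text{and}\qquad D_k\le\alpha^{1/4}/4.
\]
By the Berry--Esseen and Chebyshev inequalities, $k$ is bad with probability at most $C\alpha^{1/4}$. The $G_k$ are independent and nearly normal with variance $1/4$. Hence, with probability at least $1/2$, all of the following hold, with constants that do not depend on $\alpha$:
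\[
\sum_k\Gamma_k\le Cm,\qquad\sum_{k\text{ bad}}(\Gamma_k+1)\le C\alpha^{1/8}m,\qquad\sum_k|G_k|\ge\frac m{10},\qquad|a_d|+\sup_t|\hat S_\circ|\le C.
\]
We work on this event. Substituting the first equation of \eqref{eq:arrow} into the second shows that $|a_\circ|\le C\alpha\sqrt m$ at all times. Therefore
\[
K_{kk}a_k=G_k+\text{an error of size at most }D_k+C\alpha^2.
\]
For good $k$, the error $a_k$ thus always has the sign of $G_k$, and $c|G_k|\le|a_k|\le C\alpha^{-1/4}$.

We claim that for good $k$ exactly one of the two contrasts is dueled at each step, namely the one whose $e_k$-component has sign opposite to $G_k$. By induction, the number $N$ of earlier duels for this $k$ is $j$ or $j+1$ during step $j$. Put $\hat M=M/\lambda\succeq I$. The Schur complement formula gives
\[
\lambda\sigma^2=\frac1{\hat M_{kk}}+(\hat M^{-1})_{\circ\circ}\Bigl(\frac{\rho_j}{\sqrt m}\mp\frac{\hat M_{k\circ}}{\hat M_{kk}}\Bigr)^2=\frac1{1+N/\lambda}+O(1/m).
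\]
So the rescaled threshold is $\sqrt\lambda\,\kappa\sigma=\kappa\rho_j+O(d^{-1/2})$. The rescaled estimated difference is
\[
\sqrt\lambda\,\ip z{\hat\theta}=\kappa\rho_j\pm a_k+O(\alpha),
\]
which is positive because $\kappa>\kappa_0$. Since $|a_k|\ge c\alpha^{1/4}$ exceeds both error terms, the claim follows.

At the end, $-K_{k\circ}a_k\ge c\alpha|G_k|/\sqrt m$ for every good $k$. The second equation of \eqref{eq:arrow} yields
\[
K_{\circ\circ}a_\circ\ge-C+\frac\alpha{\sqrt m}\Bigl(c\sum_{k\text{ good}}|G_k|-C\sum_{k\text{ bad}}(\Gamma_k+1)\Bigr)\ge c\alpha\sqrt m.
\]
Now show $e_d-e_\circ$. After rescaling, its true difference is $1$ and its standard error is at most $\sqrt2$. Its estimated difference is $1+a_d-a_\circ$, which is below $-\sqrt2\kappa$ if $c'$ is small. The learner exploits the wrong arm.\qed

\subsection{Proof of Theorem \ref{thm:lower}}

Suppose that on every two-armed instance the expected regret after the warm-up is at most
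\[
R=c_*L^{-3/2}d^{3/4}\sqrt T.
\]
Put $\Delta=C_5L^2R/T$, and let $\varepsilon$ be the corresponding value in (E) and (X). We choose the constants in the order $c_3,C_3,C_4,c_4,C_5,c_*$. Put $\sigma_1=\sqrt{8L/\ell}$. The hypotheses on $d$ and $T$ give
\[
\sigma_1\le R/T\le C_3R/T\le\lambda^{-1/2}.
\]
All parameters below have $|x_k|\le\sqrt d$ for $k<d$, and $\theta_d^*=1/2$. Hence $\|\theta^*\|\le1$. Let $N_k$ be the number of duels in block $k$.

\paragraph{Step 1: Condition (E) forces duels.} Suppose that $\max\{2L\varepsilon,\sigma_1\}\le\sigma_0\le C_3R/T$ and that block $k$ has gap at most $\Delta/(2L)$. We claim that
\begin{equation}\label{eq:force}
\Prob(\sigma_0^2N_k>1)\ge\tfrac12.
\end{equation}
Stop when $\sigma_0^2N>1$ or $\hat g>\Delta/L$. By \eqref{eq:kolm}, the second condition occurs first with probability at most $1/4$, as $C_5$ is large. Before the stop, $\sigma\ge\sigma_0/\sqrt2\ge L\varepsilon$, so (E) applies. At most $2/\sigma_0^2$ duels occur before the stop, so the expected number of rounds is at most $2L/\sigma_0^2\le\ell/4$. Markov's inequality gives \eqref{eq:force}.

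If $2L\varepsilon<\sigma_1$, apply \eqref{eq:force} with $\sigma_0=\sigma_1$ and all gaps equal to $\Delta/(2L)$. The expected regret is then at least $cT\Delta/L^2>R$, a contradiction. So $2L\varepsilon\ge\sigma_1$. From now on, let
\[
\sigma_0=\min\{2L\varepsilon,\,C_3R/T\},\qquad X=C_4R\sigma_0/d.
\]
Then $2\le X\le C_3C_4c_*^2\sqrt d$.

\paragraph{Step 2: The sample size depends on the gap.} Give the blocks independent types, each of the following with probability $1/4$: $x_k=1$, $x_k=-1$, $x_k=X$, or $x_k$ uniform on $[1,X]$. Conditional on any one type, the expected regret of a block, averaged over $k$, is at most $4R/(d-1)$. Define
\[
V_k=\frac1{1+\sigma_0^2N_k},\qquad\bar V(x)=\frac1{d-1}\sum_k\E[V_k\mid x_k=x].
\]
We show that
\begin{equation}\label{eq:Vgap}
\bar V(1)\le1-c_3/2,\qquad\bar V(X)\ge1-c_3/4,
\end{equation}
for a constant $c_3\le1/2$. If $\sigma_0=2L\varepsilon$, the first inequality follows from \eqref{eq:force}.

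Otherwise $\sigma_0=C_3R/T$. Stop the history in block $k$ as soon as $\sigma_0^2N>1$, or at the end of the block. Let $\Prob_\pm$ be its laws given $x_k=\pm1$. Their relative entropy is at most $C(1+\sigma_0^2(\sigma_0^{-2}+1))\le C$. Let $\mathcal A$ be the event that $\sigma_0^2N_k\le1$ and that the arm $z/2$ is selected twice in at least half of the rounds of the block. The Bretagnolle--Huber inequality gives
\[
\Prob_+(\mathcal A^c)+\Prob_-(\mathcal A)\ge\tfrac12e^{-\mathrm{KL}(\Prob_+,\Prob_-)}\ge3c_3.
\]
The block costs at least $\ell\sigma_0/4$ on $\mathcal A$ under $\Prob_-$, and also on $\mathcal A^c\cap\{\sigma_0^2N_k\le1\}$ under $\Prob_+$. For large $C_3$, each of these two events therefore has probability at most $c_3$ on average over $k$. So $\Prob_+(\sigma_0^2N_k>1)\ge c_3$ on average, which gives the first inequality again.

When $x_k=X$, each duel costs $\sigma_0X/2$. Since $1-V_k\le\sigma_0^2N_k$, we get $1-\bar V(X)\le8R\sigma_0/((d-1)X)$. This proves the second inequality for large $C_4$.

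\paragraph{Step 3: This dependence creates bias.} Let $W_k$ be the absolute value of $\hat S_k$ after the warm-up, plus
\[
\sup_{N\le N_k}\ \frac{\sigma_0\,|\text{sum of the noise terms of the first $N$ duels of block $k$}|}{1+\sigma_0^2N}.
\]
Doob's inequality on the dyadic ranges of $1+\sigma_0^2N$ gives $\E[W_k^4\mid x]\le C$. After the blocks, \eqref{eq:secant} gives $|a_k|\le CW_k$. The slopes $\mu_s$ for coordinate $k$ are therefore $F'(0)+O((X+W_k)/\sqrt\lambda)$.

The derivative of the log-likelihood of the history with respect to $x_k$ is
\[
U_k=\frac1{\sqrt\lambda}\sum_s\xi_sz_{s,k}\,\frac{F'}{F(1-F)}\bigl(\ip{z_s}{\theta^*}\bigr).
\]
The last factor takes one value in the warm-up and one in block $k$, and both are $4F'(0)+O(X/\sqrt\lambda)$. Consequently
\begin{equation}\label{eq:score}
a_k=\frac{V_kU_k}{4F'(0)^2}+\text{a remainder of conditional $L^2$ norm at most }\frac{CX}{\sqrt\lambda}.
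\end{equation}
The likelihood is a product of factors, each of which depends on at most one $x_k$. Differentiating it gives the classical score identities
\[
\E[V_kU_k\mid x]=\partial_k\E[V_k\mid x],\qquad\E[V_kV_lU_kU_l\mid x]=\partial_k\partial_l\E[V_kV_l\mid x]\quad(k\ne l).
\]
Let $\mathcal U$ be the set of blocks of uniform type, and put $B=\sum_{k\in\mathcal U}a_k$. Integrate the first identity over $[1,X]$ and use \eqref{eq:Vgap} and \eqref{eq:score}. This gives
\[
\E B\ge\frac{cd}X-\frac{CdX}{\sqrt\lambda}\ge\frac{cd}X.
\]
Since $0\le V_k\le1$, the second identity averages to at most $2/(X-1)^2$ in absolute value over $[1,X]^2$. Hence
\[
\E B^2\le Cd+\frac{Cd^2}{X^2}+\frac{Cd^2X^2}\lambda\le\frac{Cd^2}{X^2}.
\]
By the Paley--Zygmund inequality, we can fix $x$ and $\mathcal U$ so that
\[
\Prob(B/\sqrt d\ge b)\ge c_4,\qquad\text{where }b=c_4\sqrt d/X.
\]

\paragraph{Step 4: The learner acts on the bias.} Put $\varepsilon_0=\sigma_0/(4L)\le\varepsilon/2$. For small $c_*$, the number $b$ is as large as we wish, and
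\[
\varepsilon_0b=\frac{c_4d^{3/2}}{4C_4LR}\ge4\Delta.
\]
In all remaining rounds, show
\[
z=\varepsilon_0\sqrt\lambda\Bigl(\vartheta e_d-\frac1{\sqrt d}\sum_{k\in\mathcal U}e_k\Bigr),\qquad
\vartheta=\frac2{\sqrt\lambda}\Bigl(\frac\Delta{\varepsilon_0}+\frac1{\sqrt d}\sum_{k\in\mathcal U}x_k\Bigr).
\]
This contrast does not depend on the outcomes. We have $0\le\vartheta\le4d/\sqrt\lambda\le1$, so $\|z\|\le1$ and $\sigma\le\varepsilon$. Also $\ip z{\theta^*}=\Delta$.

With probability at least $c_4/2$, both $B/\sqrt d\ge b$ and $|a_d|\le b/2$. In that case
\[
\ip z{\hat\theta}=\Delta+\varepsilon_0\bigl(\vartheta a_d-B/\sqrt d\bigr)\le-\Delta.
\]
By (X), the learner then exploits the wrong arm in all remaining rounds with probability at least $(1-1/T)^T\ge1/4$. Its expected regret is at least $c_4T\Delta/16$. This exceeds $R$ for large $C_5$, a contradiction.\qed

\section{Proofs of the Upper Bounds for \textsc{Soft-CoLSTIM}}

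A quantity indexed by pairs is also indexed by moves, through the pair that the move duels. In particular, $z_{t,m}$ is the contrast of move $m$ in round $t$. Put
\[
\tilde\theta_t=\hat\theta_t-\theta^*,\qquad I_t=\sum_mq_{t,m}w_{t,m},\qquad\omega=4/\lambda,
\]
and let $u_t^*$ be the vector of true utilities. Every $w_{t,a}$ is at most $\omega$. The matrix determinant lemma gives
\begin{equation}\label{eq:ell}
\sum_{t>\tau}\|z_t\|^2_{M_t^{-1}}\le2\log\frac{\det M_{T+1}}{\det M_{\tau+1}}\le Cd\Lambda.
\end{equation}
Since $F'\ge\mu$, every $\theta$ satisfies
\begin{equation}\label{eq:mono}
\mu\|\hat\theta_t-\theta\|_{M_t}\le\Bigl\|\sum_{s<t}\bigl(Y_s-F(\ip{z_s}\theta)\bigr)z_s\Bigr\|_{M_t^{-1}}.
\end{equation}
By \eqref{eq:closed}, the side move $m=(a,k)$ has $\varrho_m\le(e^{-f_a}\nu_ap_k^a)^{1/2}$. Equivalently,
\begin{equation}\label{eq:active}
f_a+\log(1/\nu_a)+\log(1/p_k^a)\le2\log(1/\varrho_m).
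\end{equation}
The same holds for the main move $a$ without the term in $p^a_k$. Call a move \emph{active} if $\varrho_m\ge\iota$. For active moves the right side of \eqref{eq:active} is at most $8\Lambda$. Inactive moves have total probability at most $2n^3\iota\le T^{-4}$.

Let $\eta=c\Lambda^{-3}$ be the tolerance in Lemma \ref{lem:rule} below. Call round $t$ \emph{valid} if
\[
|\ip{z_{t,a}}{\tilde\theta_t}|\le\eta\kappa\sqrt{w_{t,a}}\qquad\text{for all pairs }a.
\]
Validity is determined before the round is played. For large $C_2$, the factor $C\Lambda^{14}(1+\sqrt d/\kappa)$ in Theorem \ref{thm:conf} is at most $\eta\kappa$.

\subsection{Proof of Corollary \ref{cor:regret}}

Consider a valid round, and let $\Delta_i$ be the true gap of arm $i$. By \eqref{eq:rule},
\begin{equation}\label{eq:fgap}
0\le f_a-\frac{2\max_ku_k-u_i-u_j}{\kappa\sqrt{w_a}}\le\frac{2\log n}P.
\end{equation}

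Suppose that the greedy arm is not optimal, and let $a$ pair it with an optimal arm. The true gap of the former and the estimated gap of the latter sum to at most $\eta\kappa\sqrt{w_a}$. Hence $f_a\le1$ and $w_a\le e\Phi$. Moreover, $T\Phi\ge1$, so \eqref{eq:closed} gives
\[
I_t\ge\frac\Phi{16}\sum_a\nu_a=\frac\Phi{16}\bigl(1-(T\Phi)^{-P}\bigr)\ge\frac{\Phi-1/T}{16}.
\]
The squared gap of the greedy arm is therefore at most $C\kappa^2(I_t+1/T)$.

For the moves, Lemma \ref{lem:rule}(i) lets us replace $q(\hat u_t,w_t)$ by $q(u_t^*,w_t)$, and back, at the cost of a factor $2$ each time. Evaluate the rule at $(u_t^*,w_t)$. By \eqref{eq:active} and \eqref{eq:fgap}, an active main move has $\Delta_i+\Delta_j\le8\Lambda\kappa\sqrt{w_a}$. An active side move $(a,k)$ satisfies the same bound. It also has $\Delta_k\le8\Lambda\kappa\sqrt{w_a}$, because $p_k^a\le\exp(-P\Delta_k/(\kappa\sqrt{w_a}))$. Summing over the moves and adding the greedy choice, we obtain
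\[
\E[r_t^2\mid\text{past}]\le C\Lambda^2\kappa^2(I_t+1/T)
\]
in every valid round.

By Theorem \ref{thm:conf}, all rounds are valid with probability at least $1-1/T$. Also $r_t\le2$, and $\E\sum_tI_t\le Cd\Lambda$ by \eqref{eq:ell}. This proves the bound on $\E\sum_{t>\tau} r_t^2$. The other two claims follow from the Cauchy--Schwarz inequality and from $r_t\le2r_t^2/\Delta$, respectively.\qed

\subsection{Technical Lemmas}

The first lemma contains everything that the proof of Theorem \ref{thm:conf} uses about the rule.

\begin{lemma}\label{lem:rule}
There are $\eta=c\Lambda^{-3}$ and $A=C\Lambda^{12}$ with the following property. Let $w,w^\circ$ have entries in $(0,1]$, and let $u,u^\circ\in\R^n$. For $a=\{i,j\}$ put $\delta_a=w_a-w_a^\circ$ and $\epsilon_a=(u_i-u_j)-(u_i^\circ-u_j^\circ)$. Suppose that
\[
|\log(w_a/w_a^\circ)|\le\eta\qquad\text{and}\qquad|\epsilon_a|\le\eta\kappa\sqrt{w_a}\qquad\text{for all }a.
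\]
Put $q=q(u,w)$, $q^\circ=q(u^\circ,w^\circ)$, $D=\sum_mq_m\delta_m^2/w_m^\circ$ and $E=\kappa^{-2}\sum_mq_m\epsilon_m^2$. Then:
\begin{enumerate}
\item[(i)] $1/2\le q_m/q_m^\circ\le2$ for all $m$;
\item[(ii)] $\sum_mw_m(q_m-q_m^\circ)^2/q_m^\circ\le A(D+E)+1/T$;
\item[(iii)] $\sum_m(q_m-q_m^\circ)\delta_m\ge-\frac34D-AE-1/T$.
\end{enumerate}
\end{lemma}

\begin{proof}
Move along the segment from $(u^\circ,w^\circ)$ to $(u,w)$ in unit time. Until Step 5, all quantities are evaluated at a point of this segment. A dot denotes the derivative, and $\dlog x=\dot x/x$. Put
\[
y_a=\dlog w_a,\qquad v_a=\frac{|\dot u_i-\dot u_j|}{\kappa\sqrt{w_a}},\qquad l_m=\dlog q_m.
\]
Then $|y_a|,v_a\le2\eta$. For a function $g$ on the moves, write $\|g\|_*^2=\sum_mq_mw_mg_m^2$.

\emph{Step 1: Derivatives.} For a pair $a=\{i,j\}$ and an arm $k$, define
\[
\zeta_k^a=\frac{\dot u_k-\sum_{k'}p_{k'}^a\dot u_{k'}}{\kappa\sqrt{w_a}},\qquad Z_a^2=v_a^2+\sum_{k\ne i}p_k^a\,\frac{w_{ik}}{w_a}\,v_{ik}^2.
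\]
Then $|\zeta_i^a|\le Z_a$, $|\zeta_j^a|\le2Z_a$ and $\sum_kp_k^a(\zeta_k^a)^2\le Z_a^2$. Let $\Var_a\le C\Lambda^2$ be the variance of $\log p_k^a$ under $k\sim p^a$. We take $C_1$ so large that $\Ent_a+\Var_a\le P/8$. Differentiating \eqref{eq:rule} and \eqref{eq:closed} gives
\begin{align}
\dlog p_k^a&=P\zeta_k^a-\tfrac12y_a(\log p_k^a+\Ent_a),\label{eq:dp}\\
\dlog\psi_a&=h_ay_a+\zeta_i^a+\zeta_j^a,\qquad\phi:=\dlog\Phi=\sum_a\nu_a\dlog\psi_a,\notag\\
\dot h_a&=-\Bigl(\frac{h_a-1}2+\frac{\Var_a}{2P}\Bigr)y_a-\frac{\zeta_i^a+\zeta_j^a}2+\sum_kp_k^a\zeta_k^a(\log p_k^a+\Ent_a),\notag\\
\dlog\varrho_a&=P\dlog\psi_a-(P-1)\phi+\dot h_a/h_a-y_a.\notag
\end{align}
The last sum in $\dot h_a$ is at most $Z_a\sqrt{\Var_a}$ in absolute value. Hence
\begin{equation}\label{eq:drho}
|\dlog\varrho_a|\le CP\bigl(|\phi|+h_a|y_a|+Z_a\bigr).
\end{equation}

We need two more estimates:
\begin{equation}\label{eq:two}
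\sum_a\nu_ah_a\le C\Lambda,\qquad\frac{w_{ik}}{w_a}\le2(\nu_ap_k^a)^{-1/P}.
\end{equation}
For the first, pairs with $f_a\le4\Lambda$ have $h_a\le C\Lambda$. For the other pairs, $\nu_a\le\psi_a/\Phi\le Te^{-f_a}$, so $\nu_ah_a\le Te^{-f_a/2}\le n^{-2}$.

For the second, we may assume $w_{ik}\ge w_a$. Raising the scale of a Gumbel choice distribution lowers no probability by more than a factor $n$. Thus $p_i^{\{i,k\}}p_k^{\{i,k\}}\ge p_i^ap_k^a/n^2$, and so
\[
1\ge\nu_{\{i,k\}}\ge(w_{ik}/w_a)^P\,\nu_ap_k^a/n^2.
\]

\emph{Step 2: A uniform bound.} By \eqref{eq:two},
\[
Z_a\le C\eta\,\nu_a^{-1/(2P)},\qquad|\zeta_k^a|\le C\eta\,(\nu_ap_k^a)^{-1/(2P)},\qquad|\phi|\le C\Lambda\eta.
\]
Write $\varrho_m=e^{-x}$. Equations \eqref{eq:active}, \eqref{eq:dp} and \eqref{eq:drho} give $|\dlog\varrho_m|\le CP\eta(\Lambda+x+e^{x/P})$. To obtain $|l_m|$ we multiply by $\varrho_m/q_m\le\min\{1,e^{4\Lambda-x}\}$. Therefore
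\begin{equation}\label{eq:sup}
|l_m|\le CP\Lambda\eta\le1/100,
\end{equation}
if the constant in $\eta$ is small.

\emph{Step 3: A mean-square bound.} Let $\mathsf Y=\sum_a\varrho_aw_ay_a^2$ and $\mathsf Z=\sum_a\varrho_aw_aZ_a^2$. Clearly $\mathsf Y\le\|y\|_*^2$. The weights of the side moves were chosen so that $\mathsf Z\le\|v\|_*^2/\gamma$.

Recall that $\varrho_aw_a=\Phi\nu_ah_a/8$. By \eqref{eq:two} and the Cauchy--Schwarz inequality,
\[
\sum_a\varrho_aw_a\le C\Lambda\Phi,\qquad\phi^2\le C\Lambda(\mathsf Y+\mathsf Z)/\Phi.
\]
On active moves, \eqref{eq:active} and \eqref{eq:two} give $h_a\le C\Lambda$, $|\log p_k^a|\le C\Lambda$ and $w_{ik}\le Cw_a$. Also $q_ml_m^2\le\varrho_m(\dlog\varrho_m)^2$. We use \eqref{eq:dp} and \eqref{eq:drho} on active moves, and \eqref{eq:sup} on inactive ones. This yields
\begin{equation}\label{eq:l2}
\begin{aligned}
\sum_{m\text{ main}}q_mw_ml_m^2&\le CP^2\Lambda^2(\mathsf Y+\mathsf Z)+T^{-4},\\
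\sum_{m\text{ side}}q_mw_ml_m^2&\le C\gamma P^2\Lambda^2(\mathsf Y+\mathsf Z)+T^{-4}.
\end{aligned}
\end{equation}
In particular, $\|l\|_*^2\le C\Lambda^{12}(\|y\|_*^2+\|v\|_*^2)+2T^{-4}$.

\emph{Step 4: Near-monotonicity.} The derivative $\dot q$ is linear in $(\dot u,\dot w)$, and Steps 1--3 apply to each of its two parts separately.

First let $\dot u=0$, so that $\mathsf Z=0$ and $\phi=\sum_a\nu_ah_ay_a$. The formulas of Step 1 give
\[
\sum_a\dot\varrho_a\dot w_a=\frac\Phi8\Bigl[(P-1)\Bigl(\sum_a\nu_ah_a^2y_a^2-\phi^2\Bigr)+\sum_a\nu_ay_a^2\Bigl((h_a-1)(h_a-\tfrac12)-\frac{\Var_a}{2P}\Bigr)\Bigr].
\]
The first term is nonnegative because $\sum_a\nu_a\le1$. Since $h_a\ge1-\Ent_a/P$, the last factor in the second term is at least $-(\Ent_a+\Var_a)/(2P)\ge-h_a/8$. So the main moves contribute at least $-\|y\|_*^2/8$ to $\sum_m\dot q_m\dot w_m$. By \eqref{eq:l2} and the Cauchy--Schwarz inequality, the side moves contribute at least $-\|y\|_*^2/8-CT^{-4}$ when $c_1$ is small.

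Next consider the part of $\dot q$ due to $\dot u$. Apply \eqref{eq:l2} with $\mathsf Y=0$, followed by Young's inequality. This part contributes at least $-\|y\|_*^2/4-C\Lambda^{12}\|v\|_*^2-CT^{-4}$. Altogether,
\begin{equation}\label{eq:near}
\sum_m\dot q_m\dot w_m\ge-\tfrac12\|y\|_*^2-C\Lambda^{12}\|v\|_*^2-CT^{-4}.
\end{equation}

\emph{Step 5: Integration.} By \eqref{eq:sup}, each $q_m$ varies by a factor of at most $e^{1/100}$ along the segment. This proves (i). The same is true of each $w_m$, so $\|y\|_*^2\le1.1D$ and $\|v\|_*^2\le1.1E$ throughout. The sum in (ii) is at most $2\int_0^1\|l\|_*^2$, and Step 3 bounds this integral. Integrating \eqref{eq:near} gives (iii).
\end{proof}

Let $H_t=\sum_{s<t}F'(\ip{z_s}{\theta^*})z_sz_s^\top$. Define $\bar M_t$ and $\bar H_t$ from $M_t$ and $H_t$ by replacing each term after the warm-up by its conditional expectation. For example,
\[
\bar M_t=M_{\tau+1}+\sum_{\tau<s<t}\sum_mq_{s,m}z_{s,m}z_{s,m}^\top.
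\]

\begin{lemma}\label{lem:conc}
With probability at least $1-1/(2T)$, the following hold for all $\tau<t\le T+1$:
\begin{enumerate}
\item[(a)] $\|S_t\|^2_{M_t^{-1}}\le Cd\Lambda$;
\item[(b)] both $M_t-\bar M_t$ and $H_t-\bar H_t$ lie between $-\bar M_t/(2\sqrt d)$ and $\bar M_t/(2\sqrt d)$;
\item[(c)] $\sum_{s>\tau}I_s+\sum_{s>\tau}\sum_mq_{s,m}\ip{z_{s,m}}{\tilde\theta_s}^2\le Cd\Lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use Freedman's inequality in the following form. Let $X_s\le B$ be martingale differences and let $0<\beta\le1/B$. With probability at least $1-p$, for all $t$,
\begin{equation}\label{eq:freedman}
\sum_{s<t}X_s\le\beta\sum_{s<t}\E[X_s^2\mid\text{past}]+\beta^{-1}\log(1/p).
\end{equation}

(a) Theorem 1 of \cite{APS} states that, with probability at least $1-p$, for all $t$,
\[
\|S_t\|^2_{(I+M_t)^{-1}}\le\tfrac12\log\bigl(\det(I+M_t)^{1/2}/p\bigr).
\]
Now use $I+M_t\preceq2M_t$. Together with \eqref{eq:mono} and (W), this also gives $\|\tilde\theta_t\|\le1/2$.

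(b) Fix a unit vector $v$. The increments of $v^\top(M_t-\bar M_t)v$ and of $v^\top(H_t-\bar H_t)v$ are bounded by $C$. Their conditional variances sum to at most $Cv^\top\bar M_tv$. Apply \eqref{eq:freedman} with $\beta=c/\sqrt d$, for both signs, on a $(1/T)$-net of the sphere. Passing to the net changes each quadratic form by $O(1)$. So for all unit vectors $v$, both deviations are at most $v^\top\bar M_tv/(4\sqrt d)+Cd^{3/2}\Lambda$. By (W), the last term is at most $\lambda/(4\sqrt d)$.

(c) Let $\mathcal L_s(\theta)=\int_0^{\ip{z_s}\theta}F-Y_s\ip{z_s}\theta$. This function is convex, and $\hat\theta_t$ minimizes $\sum_{s<t}\mathcal L_s$. Induction on $T$ gives
\[
\sum_{s>\tau}\bigl(\mathcal L_s(\hat\theta_{s+1})-\mathcal L_s(\theta^*)\bigr)\le\sum_{s\le\tau}\bigl(\mathcal L_s(\theta^*)-\mathcal L_s(\hat\theta_{\tau+1})\bigr).
\]
By convexity, the right side is at most $\ip{S_{\tau+1}}{\tilde\theta_{\tau+1}}\le Cd\Lambda$. Convexity and \eqref{eq:mono}, applied at time $s+1$ with $\theta=\hat\theta_s$, give
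\[
\mathcal L_s(\hat\theta_s)-\mathcal L_s(\hat\theta_{s+1})\le\|z_s\|^2_{M_s^{-1}}/\mu.
\]
On the other hand, $\mathcal L_s(\hat\theta_s)-\mathcal L_s(\theta^*)\ge\frac\mu2\ip{z_s}{\tilde\theta_s}^2-\xi_s\ip{z_s}{\tilde\theta_s}$. By Hoeffding's lemma, with probability at least $1-1/(10T)$,
\[
\sum_{s>\tau}\xi_s\ip{z_s}{\tilde\theta_s}\le\frac\mu4\sum_{s>\tau}\ip{z_s}{\tilde\theta_s}^2+C\Lambda.
\]
Combining these bounds with \eqref{eq:ell} gives $\sum_{s>\tau}\ip{z_s}{\tilde\theta_s}^2\le Cd\Lambda$.

Finally, for variables in $[0,1]$, inequality \eqref{eq:freedman} bounds the sum of the conditional means by twice the realized sum plus $C\Lambda$. Apply this to $\|z_s\|^2_{M_s^{-1}}$ and to $\min\{1,\ip{z_s}{\tilde\theta_s}^2\}$. The truncation has no effect on any move when $\|\tilde\theta_s\|\le1/2$.
\end{proof}

The last lemma lets a union bound over many designs enlarge only a short component of the noise. Its proof uses Maurey's rounding argument.

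\begin{lemma}\label{lem:sparse}
Let $g$ be a random vector and $\mathcal G$ an event such that $\E[1_{\mathcal G}e^{\ip vg}]\le e^{\|v\|^2/2}$ for all $v$. Let $y_1,\dots,y_N$ be fixed unit vectors, and put $\alpha=\frac12+\log(2N+1)$. Except with probability $p$, on $\mathcal G$ we can write $g=g'+g''$ with
\[
\max_l|\ip{y_l}{g'}|\le\alpha,\qquad\|g''\|^2\le2\log(e/p).
\]
\end{lemma}

\begin{proof}
Let $\rho$ be the distance from $g$ to $\{x:\max_l|\ip{y_l}x|\le\alpha\}$. For $b\in\R^N$ put $v_b=\sum_lb_ly_l$. Lagrange duality gives
\[
\rho^2/2=\sup_{b\in\R^N}\bigl[\ip{v_b}g-\|v_b\|^2/2-\alpha\|b\|_1\bigr].
\]
Round the $b_l$ independently and without bias to neighboring integers. This preserves $v_b$ and $\|b\|_1$ in expectation, and it raises $\|v_b\|^2$ by at most $\|b\|_1$ in expectation. So $\rho^2/2$ is at most the same supremum over $b\in\mathbb Z^N$, with $\alpha-\frac12$ in place of $\alpha$. Therefore
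\[
\E[1_{\mathcal G}e^{\rho^2/2}]\le\sum_{b\in\mathbb Z^N}(2N+1)^{-\|b\|_1}=(1+1/N)^N\le e.
\]
Markov's inequality completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:conf}}

Put $\Theta=1+d/\kappa^2$. Let $t^*$ be the first invalid round after the warm-up, or $T+1$ if there is none. It suffices to prove the stated bound for all $t\le t^*$. Indeed, if $t^*\le T$, the bound at $t^*$ would make that round valid.

\paragraph{Step 1: Shadows.} A \emph{script} is a finite list of corrections, each consisting of a round, a pair and a sign. A script determines a shadow as follows. Start with $W=M_{\tau+1}$. In round $t$, apply the corrections listed for that round, in order. The correction with pair $a$ is
\[
W\leftarrow W\pm\frac\eta4\,\frac{z_{t,a}z_{t,a}^\top}{\|z_{t,a}\|^2_{W^{-1}}},
\]
which keeps $W$ positive definite. Then set
\[
w_{t,a}^\circ=\|z_{t,a}\|^2_{W^{-1}},\qquad q_t^\circ=q(u_t^*,w_t^\circ),
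\]
and add $Q_t^\circ=\sum_mq_{t,m}^\circ z_{t,m}z_{t,m}^\top$ to $W$.

Define $M_t^\circ$ and $H_t^\circ$ like $\bar M_t$ and $\bar H_t$, with $q^\circ$ in place of $q$. They contain no correction terms, and $\mu M_t^\circ\preceq H_t^\circ\preceq\bar\mu M_t^\circ$. For a fixed script all these objects are deterministic, because the contexts are fixed in advance.

The run of the algorithm selects a script. In each round $t<t^*$, as long as some pair has
\[
\bigl|\log\bigl(w_{t,a}/\|z_{t,a}\|^2_{W^{-1}}\bigr)\bigr|>\eta,
\]
we correct that pair. The sign is $+$ if $\|z_{t,a}\|^2_{W^{-1}}>w_{t,a}$, and $-$ otherwise.

\paragraph{Step 2: The selected script is short.} With $M$ the algorithm's current Gram matrix, consider
\[
\Psi=\tr(M^{-1}W)-\log\det(M^{-1}W)-d.
\]
This potential is nonnegative and starts at zero. A correction with coefficient $\beta=\pm\eta/4$ changes it by
\[
\beta\,\frac{w_{t,a}}{\|z_{t,a}\|^2_{W^{-1}}}-\log(1+\beta)\le\beta\Bigl(\frac{w_{t,a}}{\|z_{t,a}\|^2_{W^{-1}}}-1\Bigr)+\beta^2\le-\frac{\eta^2}{16}.
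\]
So the corrections of a round terminate. Afterwards Lemma \ref{lem:rule} applies to $(\hat u_t,w_t)$ and $(u_t^*,w_t^\circ)$. Write $\delta,D_t,E_t$ for its quantities, and drop the index $t$ elsewhere.

Since $\det(I+W^{-1}Q^\circ)\ge1+\tr(W^{-1}Q^\circ)$, adding $Q^\circ$ to $W$ changes $\Psi$ by at most
\[
\ip{q^\circ}w-\log\bigl(1+\ip{q^\circ}{w^\circ}\bigr)\le\ip{q^\circ}\delta+C\omega I_t.
\]
Next suppose that the algorithm plays move $m$, with contrast $z$. The Cauchy--Schwarz inequality gives $z^\top M^{-1}WM^{-1}z\ge w_m^2/w_m^\circ$, and adding $Q^\circ$ to $W$ only increases the left side. By the Sherman--Morrison formula, adding $zz^\top$ to $M$ changes $\Psi$ by at most
\[
-\frac{w_m^2}{w_m^\circ(1+w_m)}+\log(1+w_m)\le-\delta_m-\frac{\delta_m^2}{w_m^\circ}+C\omega w_m=:J_t.
\]
Put $J_t=0$ if the greedy arm is selected twice. The conditional mean of $J_t$ is $-\ip q\delta-D_t+C\omega I_t$. By Lemma \ref{lem:rule}(iii), the two updates together change $\Psi$ by at most
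\[
-\tfrac14D_t+AE_t+1/T+C\omega I_t+\bigl(J_t-\E[J_t\mid\text{past}]\bigr).
\]

On the event of Lemma \ref{lem:conc}, we have $\sum_tE_t\le Cd\Lambda/\kappa^2$ and $\omega\sum_tI_t\le C$. Since $|J_t|\le Cw_m$, the conditional variances of the $J_t$ sum to at most $C\omega\sum_tI_t$. By \eqref{eq:freedman}, the martingale terms up to time $t^*$ then sum to at most $C\Lambda$, except with probability $1/(4T)$.

Let $N_{\rm cor}$ be the number of corrections. Since $\Psi\ge0$, we conclude that
\[
\frac{\eta^2}{16}N_{\rm cor}+\frac14\sum_{t<t^*}D_t\le C\Lambda^{13}\Theta.
\]
Together with Lemma \ref{lem:rule}(ii), this gives
\begin{equation}\label{eq:short}
N_{\rm cor}\le N_0:=C\Lambda^{19}\Theta,\qquad
\chi:=\sum_{\tau<t<t^*}\sum_mw_{t,m}\frac{(q_{t,m}-q_{t,m}^\circ)^2}{q_{t,m}^\circ}\le C\Lambda^{25}\Theta.
\end{equation}

\paragraph{Step 3: A union bound over scripts.} Fix a script and a time $t$. Put
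\[
g=(M_t^\circ)^{-1/2}S_t,\qquad\mathcal G=\{M_t\preceq4M_t^\circ\},\qquad\varphi=(H_t^\circ)^{-1}S_t.
\]
For every fixed $v$, the process $\exp(\ip v{S_t}-\|v\|^2_{M_t}/8)$ is a supermartingale. So $g$ and $\mathcal G$ satisfy the hypothesis of Lemma \ref{lem:sparse}. We apply it to the directions of the vectors $(M_t^\circ)^{1/2}(H_t^\circ)^{-1}z$, where $z$ ranges over the at most $n^2T$ nonzero contrasts.

There are at most $e^{CN_0\Lambda}$ choices of a time and a script of length at most $N_0$. Except with probability $1/(4T)$, the following therefore holds for all of them. On $\mathcal G$ we have $\varphi=\varphi'+\varphi''$, where
\begin{equation}\label{eq:split}
|\ip z{\varphi'}|\le C\Lambda\|z\|_{(M_t^\circ)^{-1}}\ \text{ for every contrast }z,\qquad\|\varphi''\|^2_{M_t^\circ}\le CN_0\Lambda.
\end{equation}

\paragraph{Step 4: The estimate is close to $\theta^*+\varphi$.} Take the selected script and any $t\le t^*$. Lemma \ref{lem:rule}(i) and Lemma \ref{lem:conc}(b) give
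\[
\tfrac14M_t^\circ\preceq M_t\preceq3M_t^\circ.
\]
So $\mathcal G$ holds and \eqref{eq:split} applies. Moreover, the norms defined by $M_t$, $\bar M_t$ and $M_t^\circ$ are equivalent, and $\|\varphi\|^2_{M_t}\le Cd\Lambda$ by Lemma \ref{lem:conc}(a).

Since $S_t=H_t^\circ\varphi$, Taylor's formula gives
\[
\sum_{s<t}\bigl(Y_s-F(\ip{z_s}{\theta^*+\varphi})\bigr)z_s=(H_t^\circ-\bar H_t)\varphi+(\bar H_t-H_t)\varphi+\sum_{s<t}O\bigl(\ip{z_s}\varphi^2\bigr)z_s.
\]
We bound the three terms in the norm $\|\cdot\|_{M_t^{-1}}$. We use the following consequence of the Cauchy--Schwarz inequality:
\begin{equation}\label{eq:cs}
\Bigl\|\sum_l\pi_lb_lz_l\Bigr\|^2_{M^{-1}}\le\sum_l\pi_lb_l^2\qquad\text{if }\pi_l\ge0\text{ and }\sum_l\pi_lz_lz_l^\top\preceq M.
\end{equation}

By \eqref{eq:cs} and (W), the third term has norm at most $C\sqrt\omega\,\|\varphi\|^2_{M_t}\le C$. By Lemma \ref{lem:conc}(b), the second has norm at most $C\|\varphi\|_{M_t}/\sqrt d\le C\sqrt\Lambda$.

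In the first term we split $\varphi$. Lemma \ref{lem:rule}(i) places $H_t^\circ-\bar H_t$ between $-CM_t^\circ$ and $CM_t^\circ$, so $\varphi''$ contributes at most $C\sqrt{N_0\Lambda}$. For $\varphi'$, apply \eqref{eq:cs} with the weights $q^\circ$:
\[
\|(H_t^\circ-\bar H_t)\varphi'\|^2_{M_t^{-1}}\le C\sum_{\tau<s<t}\sum_m\frac{(q_{s,m}-q_{s,m}^\circ)^2}{q_{s,m}^\circ}\ip{z_{s,m}}{\varphi'}^2\le C\Lambda^2\chi.
\]
The last inequality uses \eqref{eq:split} and $\|z_{s,m}\|^2_{M_t^{-1}}\le w_{s,m}$.

Now \eqref{eq:mono} and \eqref{eq:short} give $\|\tilde\theta_t-\varphi\|_{M_t}\le C\Lambda^{14}\sqrt\Theta$. For every contrast $z$, we conclude from \eqref{eq:split} that
\[
|\ip z{\tilde\theta_t}|\le|\ip z{\varphi'}|+\|z\|_{M_t^{-1}}\bigl(\|\varphi''\|_{M_t}+\|\tilde\theta_t-\varphi\|_{M_t}\bigr)\le C\Lambda^{14}\sqrt\Theta\,\|z\|_{M_t^{-1}}.
\]
Here $\sqrt\Theta\le1+\sqrt d/\kappa$, and the constant does not depend on $C_2$. The failure probabilities sum to at most $1/T$.\qed

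\end{document}
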